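# Limits of ℓ₁ and trace penalized graphical model selection with weak latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graphical models with latent variables are often fitted by adding ℓ₁ and trace penalties to the Gaussian likelihood or the D-trace loss. We study how large the smallest nonzero eigenvalue $\sigma$ of the low-rank component must be for these programs to select the right model from $n$ observations of $p$ variables. A graph with two hubs shows that the consistency theorem of Wu, Zhao, Fang and Deng (2017) is false as stated. We then find the correct order,
$$\sigma_*=\mu\sqrt{p/n}+\mu^2\sqrt{(\log p)/n},$$
where $\mu$ is the spectral norm of the support pattern of the sparse component. For sub-Gaussian data, under their identifiability conditions with bounded constants, both programs recover the signs and the rank if $\sigma\gtrsim\sigma_*$, the nonzero sparse entries are $\gtrsim\sigma_*/\mu^2$, and $\sigma_*$ is small. For $n\ge p^8$ and growing $\mu$, this order is necessary in the worst case for every tuning whose penalty ratio lies in their range. When $\mu^2\asymp p$, it is necessary for every tuning. The programs then need $\sigma\gtrsim p\sqrt{(\log p)/n}$ on a family where thresholding, given sufficiently strong edges, needs only $\sigma\gg\sqrt{p/n}$.

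**Keywords and phrases:** D-trace loss, Gaussian graphical models, latent variable, low rank, lower bound, model selection consistency.

## 1. Introduction

Unobserved factors can turn a sparse conditional independence graph into a dense one. When such factors are few, the precision matrix of the observed variables has the form $S^*-L^*$, where the sparse matrix $S^*$ encodes the graph and $L^*$ has low rank. Chandrasekaran, Parrilo and Willsky (2012a), hereafter CPW, estimated the pair by penalizing the Gaussian likelihood with $\lambda(\gamma\|S\|_1+\operatorname{tr}L)$. Wu, Zhao, Fang and Deng (2017), hereafter WZFD, applied this penalty to the D-trace loss of Zhang and Zou (2014) and allowed non-Gaussian factors.

Both analyses bound from below the smallest nonzero eigenvalue $\sigma$ of $L^*$. For graphs of maximum degree $d$, the CPW condition reads $\sigma\gtrsim d^3\sqrt{p/n}$. Ren and Zhou (2012) showed that thresholding needs only $\sigma\gtrsim\sqrt{p/n}$ for sufficiently sparse graphs when the entries of $L^*$ are small. They asked whether the discrepancy comes from the convex program or from its analysis. Wainwright (2012) raised a related question, and the rejoinder (Chandrasekaran et al., 2012b) suggested that the order $\sqrt{p/n}$ might be enough. Theorem 4.1 of WZFD appears to go a long way in this direction, since it asks only that $\sigma>3\lambda/\alpha$ for a curvature constant $\alpha$.

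The closest recent work is Peng and Shen (2026), who study a robust variant of the likelihood program. They prove exact recovery and give information bounds that hold for all estimators. With bounded rank and incoherence, their certificate needs more observations than their information bound by a factor of order $p\log p$, which they trace to second-order terms. We know of no earlier lower bound showing that a polynomial loss in $\sigma$ is a property of the convex program itself.

In this paper we prove such a bound for both losses. Our examples have $n\ge p^8$ and satisfy the identifiability and irrepresentability conditions of WZFD. They give three results.

1. Both conclusions of Theorem 4.1 of WZFD can fail under its hypotheses. At the prescribed tuning, $\sigma\gtrsim\lambda$ must be strengthened to $\sigma\gtrsim\lambda/\gamma$.
2. Over all $\lambda$ and all $\gamma$ in the range of WZFD, the worst-case requirement for recovering signs and rank has order $\sigma_*$. A matching upper bound holds for edges of size $\gtrsim\sigma_*/\mu^2$.
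3. If the hubs have degree of order $p$, the lower bound holds for all $(\lambda,\gamma)$. It exceeds the requirement of thresholding by a factor $\sqrt{p\log p}$, or $p\log p$ in sample size.

Our graph resembles the four-node example of Meinshausen (2008) for the graphical lasso. That example violates irrepresentability, whereas in ours the Hessian of the loss tends to the identity. The failure comes from the curvature of the set of low-rank matrices.

Section 2 describes the estimators and the example. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We write $\|M\|_\infty$ and $\|M\|_1$ for the entrywise norms, $\|M\|_2$ for the spectral norm, and $\|M\|_{\rm row}$ for the largest absolute row sum. Vector norms are Euclidean. The positive part of a symmetric matrix is $M_+$, and $\mathcal P_{\mathcal V}$ is the orthogonal projection onto a space $\mathcal V$ of matrices. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and $a=o(b)$. Throughout,
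$$t=\sqrt{p/n},\qquad s=\sqrt{(\log p)/n},\qquad \tau=\gamma\lambda .$$

### 2.2. The two procedures

We observe $n$ independent copies of $Y=BX+\varepsilon$. Here $X$ is a centered isotropic latent vector, independent of $\varepsilon\sim\mathcal N(0,(S^*)^{-1})$. The covariance $\Sigma$ of $Y$ satisfies $R^*:=\Sigma^{-1}=S^*-L^*$, with $L^*\succeq0$ of rank $r\ge1$.

We assume that the eigenvalues of $\Sigma$ lie in $[\psi_1,\psi_2]$, and that $x^TY$ has sub-Gaussian norm at most $K$ for every unit vector $x$. Let $\theta$ be the smallest magnitude of a nonzero entry of $S^*$. Let $\Sigma_n$ be the sample second-moment matrix, and put $E=\Sigma_n-\Sigma$.

For $\lambda,\gamma>0$, consider
$$\min\ \mathcal L(S-L)+\lambda(\gamma\|S\|_1+\operatorname{tr}L)\quad\text{subject to}\quad S-L\succ0,\ L\succeq0 .\tag{2.1}$$
The two losses and their population Hessians $H$ are as follows.

| Procedure | $\mathcal L(R)$ | $H(M)$ |
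|---|---|---|
| D-trace (WZFD) | $\frac12\operatorname{tr}(R\Sigma_nR)-\operatorname{tr}R$ | $\frac12(\Sigma M+M\Sigma)$ |
| Likelihood (CPW) | $\operatorname{tr}(R\Sigma_n)-\log\det R$ | $\Sigma M\Sigma$ |

Put $\hat R=\hat S-\hat L$, $Z=\nabla\mathcal L(\hat R)$ and $W=\lambda I-Z$. A feasible pair $(\hat S,\hat L)$ is a minimizer if and only if
$$-Z\in\tau\,\partial\|\hat S\|_1,\qquad W\succeq0,\qquad W\hat L=0 .\tag{2.2}$$
If $\Sigma_n\succ0$, both losses are strictly convex in $R$, so all minimizers share $\hat R$ and $Z$. Following CPW, we call a feasible pair *algebraically correct* if $\operatorname{sign}(\hat S)=\operatorname{sign}(S^*)$ and $\operatorname{rank}(\hat L)=r$.

### 2.3. The two-hub model

Nodes 1 and 2 are the hubs. Each is joined to every node of a set $\mathcal N$ of $d$ leaves, and there are no other edges. Let $A$ be the adjacency matrix.

Put $m=10^4d$ and $\rho=2\cdot10^4$. Choose disjoint sets $\mathcal J\supset\mathcal N$ and $\mathcal J'$ of $m$ non-hub nodes each. Let $u$ and $u'$ be their indicator vectors divided by $\sqrt m$, and define
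$$S^*=I+\theta A,\qquad L^*=\sigma(\rho\,uu^T+u'u'^T).\tag{2.3}$$
The hubs are therefore not adjacent, and their rows of $L^*$ vanish. Statements about this model refer to sequences with
$$d\to\infty,\qquad d\le10^{-5}p,\qquad n\ge p^8,\qquad p^2(d\theta+\sigma)\to0 .\tag{2.4}$$

The matrix $(S^*-L^*)^{-1}-(S^*)^{-1}$ is positive semidefinite of rank two, so it equals $BB^T$ for a $p\times2$ matrix $B$. The vector $X$ may have any centered isotropic law with bounded sub-Gaussian norm, for example Gaussian or two independent signs.

Let $\mathcal I$ be the set of nodes outside $\{1,2\}\cup\mathcal J\cup\mathcal J'$. It has at least $p/2$ elements, and its coordinates are independent standard normal variables.

## 3. Theoretical analysis

### 3.1. Identifiability

We use the conditions of WZFD, which adapt those of CPW. Let $\Omega$ be the space of matrices supported on the support of $S^*$. Let $U$ be an orthonormal basis of the range of $L^*$, and let $T$ be the space of matrices $UY_1^T+Y_2U^T$. Define
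$$\mu=\max_{M\in\Omega,\,\|M\|_\infty=1}\|M\|_2,\qquad \xi=\max_{M\in T,\,\|M\|_2=1}\|M\|_\infty .$$
Let $\alpha$ be the largest number, and $\delta,\beta$ the smallest numbers, such that for all $S\in\Omega$ and $M\in T$,
$$\begin{aligned}
\|\mathcal P_\Omega H(S)\|_\infty&\ge\alpha\|S\|_\infty,&\|\mathcal P_{\Omega^\perp}H(S)\|_\infty&\le\delta\|S\|_\infty,&\|H(S)\|_2&\le\beta\|S\|_2,\\
\|\mathcal P_TH(M)\|_2&\ge\alpha\|M\|_2,&\|\mathcal P_{T^\perp}H(M)\|_2&\le\delta\|M\|_2,&\|H(M)\|_\infty&\le\beta\|M\|_\infty .
\end{aligned}$$
The conditions are that, for some $\nu\in(0,1/2)$,
$$\frac\delta\alpha<1-2\nu,\qquad \mu\xi\le\frac12\Big(\frac{\nu\alpha}{(2-\nu)\beta}\Big)^2 .\tag{3.1}$$
We call $\gamma$ *admissible* if
$$\frac{\xi\beta(2-\nu)}{\nu\alpha}\le\gamma\le\frac{\nu\alpha}{2\mu\beta(2-\nu)} .\tag{3.2}$$
Taking $S=I$ shows that $\alpha\le\beta$. Hence every admissible $\gamma$ satisfies $3\xi\le\gamma\le1/(6\mu)$. Errors are measured by $g_\gamma(S,L)=\max\{\|S\|_\infty/\gamma,\|L\|_2\}$.

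**Lemma 3.1.** *In the two-hub model, $\mu=1+\sqrt{2d}$ and $m^{-1/2}\le\xi\le2m^{-1/2}$. For either loss, $\alpha,\beta\to1$ and $\delta\to0$. For large $p$, (3.1) holds with $\nu=2/5$, and $\gamma=1/(12\sqrt d)$ is admissible.*

### 3.2. Lower bounds

The first result concerns the graph alone and makes no assumption on the estimated rank.

**Theorem 3.1** (Failure at the prescribed tuning)**.** *Consider the two-hub model under (2.4), with either loss. Suppose that*
$$\gamma\asymp d^{-1/2},\qquad \lambda\gtrsim\sqrt{p/(n\gamma)},\qquad \lambda\ll\sigma\ll\lambda/\gamma .$$
*With probability tending to one, no minimizer of (2.1) satisfies $\operatorname{sign}(\hat S)=\operatorname{sign}(S^*)$. If $\theta>3\gamma\lambda/\alpha$, then with probability tending to one no minimizer satisfies $g_\gamma(\hat S-S^*,\hat L-L^*)\le3\lambda/\alpha$.*

Theorem 4.1 of WZFD assumes (3.1) and (3.2), and takes $\lambda=(3-2\nu)C_Kt/(\gamma\psi_1)$ for a constant $C_K$. It further assumes
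$$\sigma>3\lambda/\alpha,\qquad \theta>3\gamma\lambda/\alpha,\qquad \psi_1/\psi_2>3(3-2\nu)C_Kt/(\alpha\gamma).$$
It asserts that both properties in Theorem 3.1 hold with probability at least $1-2e^{-p}$.

**Corollary 3.1.** *For every value of $C_K>0$, both assertions of Theorem 4.1 of WZFD are false.*

To see this, take $\gamma=1/(12\sqrt d)$, the prescribed $\lambda$, $\theta=4\gamma\lambda$ and $\sigma=d^{1/4}\lambda$. For $n\ge p^8$, condition (2.4) and the hypotheses of both theorems hold when $p$ is large.

**Remark 3.1.** The mechanism can be described informally. The ℓ₁ penalty shrinks each of the $d$ edges at a hub by $\tau$. The low-rank component absorbs this bias by giving the hub a false loading of order $\tau\sqrt{d/\sigma}$. The two false loadings create an entry $\hat L_{12}$ of order $\tau^2d/\sigma$, which exceeds the selection threshold $\tau$ when $\sigma\ll\tau d$. The proof of WZFD misses this second-order term because its first step asserts that $\hat L\in T$. A positive semidefinite matrix in $T$ has its range inside that of $L^*$, so that assertion would require the latent subspace to be estimated without error.

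The next result shows that retuning does not remove the obstruction. It is uniform in the tuning parameters, so it also covers data-dependent and oracle choices. Recall that $\sigma_*=\mu t+\mu^2s$, which has order $\sqrt d\,t+ds$ in the two-hub model.

**Theorem 3.2** (Lower bound uniform in the tuning)**.** *Consider the two-hub model under (2.4), with either loss. Suppose that*
$$\theta\ge s,\qquad t+\theta\sqrt d\ \ll\ \sigma\ \ll\ \sigma_* .$$
*With probability tending to one, there is no pair $(\lambda,\gamma)$ with $\gamma\ge\xi$ for which a minimizer of (2.1) is algebraically correct. If $d\gtrsim p/\log p$, the same holds without the restriction $\gamma\ge\xi$.*

The restriction $\gamma\ge\xi$ is met by every admissible $\gamma$.

### 3.3. Estimation and model selection consistency

The lower bounds are attained under the same identifiability conditions.

**Theorem 3.3** (Corrected consistency theorem)**.** *Take either loss, assume (3.1), and let $\gamma$ be admissible. There is a constant $C$, depending only on $K,\psi_1,\psi_2,\alpha$ and $\nu$, with the following property. If*
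$$\lambda\ge C(t+s/\gamma),\qquad \min\{\sigma,1\}\ge C\lambda/\gamma,\tag{3.3}$$
*then with probability at least $1-C/p$ the minimizer of (2.1) exists, is unique, and satisfies*
$$\hat S\in\Omega,\qquad \operatorname{rank}(\hat L)=r,\qquad \|\hat S-S^*\|_\infty\le\frac{3\gamma\lambda}\alpha,\qquad \|\hat L-L^*\|_2\le\frac{4\lambda}\alpha .$$
*If also $\theta>3\gamma\lambda/\alpha$, the minimizer is algebraically correct.*

The proof uses the primal-dual witness method (Wainwright, 2009) and the gain inequalities of CPW. It combines an explicit chart of the rank-$r$ matrices with a fixed point theorem, as Peng and Shen (2026) do for their likelihood program. Its purpose here is to show that our lower bounds are sharp.

Taking the largest admissible $\gamma$ and equality in the first condition of (3.3) gives the following.

**Corollary 3.2.** *Assume (3.1), with $K,\psi_1,\psi_2,\alpha,\beta,\nu$ of constant order. There is a constant $C'$ such that, if $\min\{\sigma,1\}\ge C'\sigma_*$ and $\theta\ge C'\sigma_*/\mu^2$, some tuning with admissible $\gamma$ is algebraically correct with probability at least $1-C'/p$.*

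This order of $\sigma$ cannot be lowered. For any $h\to\infty$ with $h\ll d^{1/4}$, Theorem 3.2 applies to
$$\sigma=\sigma_*/h,\qquad \theta=h\sigma_*/\mu^2 .$$
Every admissible tuning then fails, although the edges are stronger than Corollary 3.2 requires.

If $S^*$ has at most $d$ nonzero entries per row, then $\mu\le d$. Corollary 3.2 therefore also improves the CPW requirement $d^3\sqrt{p/n}$ to $d\sqrt{p/n}+d^2\sqrt{(\log p)/n}$.

### 3.4. Comparison with thresholding

The obstruction is not a lack of information. Consider the following version of the two-step procedure of Ren and Zhou (2012). Obtain $\tilde S$ from $\Sigma_n^{-1}$ by deleting the entries of magnitude below $\theta/2$. Obtain $\tilde L$ from $\tilde S-\Sigma_n^{-1}$ by deleting the eigenvalues below $\sigma/2$.

**Proposition 3.1.** *In the two-hub model under (2.4), suppose that $\theta\gg s+\sigma/d$ and $\sigma\gg t$. Then $(\tilde S,\tilde L)$ is algebraically correct with probability tending to one.*

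Take $d\asymp p$ and $\theta=hs$, with $h\to\infty$ slowly. Thresholding succeeds throughout the range
$$\sqrt{p/n}\ll\sigma\lesssim p\sqrt{(\log p)/n}.$$
By Theorem 3.2, both convex programs fail for every tuning whenever
$$h\sqrt{(p\log p)/n}\ll\sigma\ll p\sqrt{(\log p)/n}.$$
For these models, the loss that Ren and Zhou asked about is therefore caused by the procedure.

## 4. Conclusion

We have identified the worst-case order of the smallest latent eigenvalue that ℓ₁ and trace penalization can handle with an admissible penalty ratio. The order is the same for the D-trace loss and the likelihood. It arises because shrinkage bias on the edges enters the low-rank estimate and returns, squared, as a false edge.

The lower bounds have three limitations. First, they are asymptotic and assume $n\ge p^8$; neither this exponent nor the constants in (2.3) have been optimized. Second, they use graphs with hubs, and we make no claim that $\sigma_*$ is necessary for regular graphs. Third, when $\mu^2\ll p/\log p$, they leave open whether a value of $\gamma$ below the admissible range can do better.

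## Appendix A: Preliminary lemmas

We use the following standard bounds (Vershynin, 2010, Remark 5.40 and Proposition 5.16, with a union bound).

**Lemma A.1.** *Let $n\ge p$, and fix at most $3p^2$ pairs $(x,y)$ of unit vectors. With probability at least $1-C/p$, we have $\|E\|_2\le Ct$ and $|x^TEy|\le Cs$ for all these pairs. The constant $C$ depends only on $K$.*

*Proof of Lemma 3.1.* The maximum defining $\mu$ is attained at $I+A$, whose norm is $1+\sqrt{2d}$.

For $M\in T$, write $M=UU^TM+(I-UU^T)MUU^T$. The rows of $U$ have norm at most $m^{-1/2}$, so $\xi\le2m^{-1/2}$. The matrix $ue_1^T+e_1u^T$ shows that $\xi\ge m^{-1/2}$.

Since $\|R^*-I\|_{\rm row}\le d\theta+\rho\sigma$, a Neumann series gives $\|\Sigma-I\|_{\rm row}=o(p^{-2})$. Thus $H$ tends to the identity as an operator for both $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The limits of $\alpha,\beta,\delta$ follow because $\mathcal P_T$ and $\mathcal P_{T^\perp}$ have norms at most 2 and 1 for the spectral norm.

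Finally, $\mu\xi\le\sqrt2/50+o(1)$, and $\sqrt2/50<1/32$. For $\nu=2/5$ and large $p$, the interval (3.2) contains $[0.081,0.088]/\sqrt d$. ∎

In the two-hub model, let $\mathcal O$ be the complement of $\{1,2\}\cup\mathcal N$. Write $x_{\mathcal O}$ for the vector $x$ with its entries outside $\mathcal O$ set to zero.

**Lemma A.2.** *There are constants $c,C>0$ and an event $\mathcal E$ of probability tending to one on which the following hold.*

1. *$\|E\|_2\le Ct$, $\|E\|_\infty\le Cs$, and $|u_{\mathcal O}^TEe_i|+|u'^TEe_i|\le Cs$ for $i=1,2$.*
2. *Every matrix of rank at most two differs from $E$ by at least $cs$ in some off-diagonal entry of the $\mathcal I\times\mathcal I$ block.*
3. *The off-diagonal part $E_0$ of that block has third largest eigenvalue at least $ct$.*

*Proof.* Part 1 follows from Lemma A.1.

For part 2, condition on the observations at three nodes of $\mathcal I$. With probability tending to one, their sample covariance $D$ has eigenvalues in $[1/2,2]$. In these three rows, the other columns of $E$ indexed by $\mathcal I$ are independent $\mathcal N(0,D/n)$ vectors.

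Put $b=s/\sqrt{10}$. For $k=1,2,3$, consider the box in which coordinate $k$ lies in $[b,2b]$ and the other two lie in $[-b/8,b/8]$. On this box the density is at least a constant times $n^{3/2}e^{-5nb^2}$. The box therefore has probability $\gtrsim p^{-1/2}$.

With probability tending to one, each box contains some column. The resulting $3\times3$ submatrix stays strictly diagonally dominant under entrywise perturbations of size $b/8$. This proves part 2.

For part 3, split $\mathcal I$ into two halves and condition on the first, whose sample covariance is at least $I/2$ with probability tending to one. The squared Frobenius norm of the cross block then dominates $\chi^2_k/(2n)$ with $k\asymp p^2$. Hence $\|E_0\|_F^2\gtrsim pt^2$ with probability tending to one.

Let $\phi_1\ge\phi_2\ge\cdots$ be the eigenvalues of $E_0$. They sum to zero and are all $O(t)$. Therefore
$$pt^2\lesssim\sum_k\phi_k^2\lesssim t\sum_k(\phi_k)_+\lesssim t\{t+p(\phi_3)_+\},$$
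which gives $\phi_3\gtrsim t$. ∎

The next lemma reduces both losses to one linear equation.

**Lemma A.3.** *On $\mathcal E$, uniformly over all tunings and all minimizers for which $\hat S$ is not diagonal,*
$$Z=(\hat S-S^*)-(\hat L-L^*)+N,\qquad \|N-E\|_\infty=o\big((\tau+s)/p\big).\tag{A.1}$$

*Proof.* By (2.4), $\eta:=\|\Sigma_n-I\|_{\rm row}=o(p^{-2})$ on $\mathcal E$. We first show that $\tau\le2\eta$.

For the D-trace loss, a minimizer has $\hat S_{ii}>0$, so $Z_{ii}=-\tau$. Thus $0<\operatorname{tr}(\Sigma_n\hat R)=p(1-\tau)$, and $\tau<1$. Define
$$R_0=(1-\tau)(\operatorname{diag}\Sigma_n)^{-1}\quad\text{or}\quad R_0=(\operatorname{diag}\Sigma_n+\tau I)^{-1}$$
for the D-trace loss and the likelihood, respectively. In both cases $\nabla\mathcal L(R_0)=-\tau I+O$, where $O$ has zero diagonal and $\|O\|_2\le2\eta$.

If $\tau>2\eta$, then $(R_0,0)$ satisfies (2.2), with $|Z_{ij}|<\tau$ for $i\ne j$. All minimizers share $Z$, so every $\hat S$ would be diagonal. Hence $\tau\le2\eta$, and $\|Z\|_{\rm row}\le p\tau=o(1/p)$.

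Put $D=\hat R-\Sigma_n^{-1}$. For the two losses we have, respectively,
$$Z=\tfrac12(\Sigma_nD+D\Sigma_n),\qquad D=\Sigma_n^{-1}Z(\Sigma_n-Z)^{-1}.$$
The matrices $\Sigma_n$, $\Sigma_n^{-1}$ and $(\Sigma_n-Z)^{-1}$ are symmetric and within $o(1/p)$ of $I$ in $\|\cdot\|_{\rm row}$. It follows that $\|Z-D\|_\infty=o(\tau/p)$. In the same way, $R^*-\Sigma_n^{-1}=\Sigma^{-1}E\Sigma_n^{-1}$ gives
$$\|R^*-\Sigma_n^{-1}-E\|_\infty=o(s/p).\tag{A.2}$$
Set $N=(Z-D)+(R^*-\Sigma_n^{-1})$. ∎

We shall also use the following bound for the two-hub support. For symmetric $M$,
$$\|\mathcal P_\Omega M\|_2\le\max_i|M_{ii}|+\|M_{\{1,2\},\mathcal N}\|_2\le2\|M\|_2 .\tag{A.3}$$

## Appendix B: Proofs of Theorems 3.1 and 3.2

We show that the stated failures occur on all of $\mathcal E$ when $p$ is large. Otherwise there is a subsequence of samples in $\mathcal E$, tunings and minimizers that violates the assertion. All limits below are deterministic limits along that subsequence.

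In Steps 1–4 we assume that $\operatorname{sign}(\hat S)=\operatorname{sign}(S^*)$ and treat two cases together.

- **Case (a).** The hypotheses of Theorem 3.1 hold.
- **Case (b).** The hypotheses of Theorem 3.2 hold, $\operatorname{rank}(\hat L)=2$, and either $\gamma\ge\xi$ or $d\gtrsim p/\log p$.

Put $\kappa=\lambda+\tau$ and $\omega=t+\tau$. Lemmas A.2 and A.3 give $\|N\|_2\lesssim\omega$ and $\|N\|_\infty\le Cs+o(\tau+s)$. By (2.2) and (A.1),
$$W_{ii}=\kappa,\qquad W_{ij}=\tau\ \text{ on edges},\qquad W_{ij}=\hat L_{ij}-L^*_{ij}-N_{ij}\in[-\tau,\tau]\ \text{ on non-edges}.\tag{B.1}$$

Write $\hat L=VV^T$, where $V$ has orthogonal nonzero columns and rows $v_i^T$. Then $WV=0$. Let $a$ be the indicator vector of $\mathcal N$, and put
$$G=\sum_{j\in\mathcal O}v_jv_j^T,\qquad z_i=(Ne_i)_{\mathcal O}\quad(i=1,2).$$
The hub rows of $L^*$ vanish, so the first two rows of $WV=0$ read
$$\begin{aligned}(\kappa I+G)v_1+W_{12}v_2&=-\tau V^Ta+V^Tz_1,\\ (\kappa I+G)v_2+W_{12}v_1&=-\tau V^Ta+V^Tz_2 .\end{aligned}\tag{B.2}$$

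**Step 1: the tuning parameters.** We prove that
$$s\lesssim\tau,\qquad \omega\lesssim\kappa,\qquad \omega\lesssim\tau\sqrt d\ll\sigma\ll\tau d .\tag{B.3}$$

In case (a), we have $\omega^2\lesssim\lambda\tau$, $\tau\sqrt d\asymp\lambda$, $\tau d\asymp\lambda/\gamma$ and $\tau\gtrsim td^{-1/4}\gg s$. These relations imply (B.3).

In case (b), apply (B.1) on $\mathcal I\times\mathcal I$, where $L^*$ vanishes. Part 2 of Lemma A.2 gives $\tau\gtrsim s$.

Next let $N_0$ be the off-diagonal part of this block of $N$. The span of its three leading eigenvectors contains a unit vector $x$, supported on $\mathcal I$, with $V^Tx=0$. Hence
$$0\le x^TWx=\kappa-\sum_ix_i^2\hat L_{ii}-x^TN_0x .$$
Part 3 of Lemma A.2 and (A.1) now give $\kappa\gtrsim t$, so $\omega\lesssim\kappa$.

If $\gamma\ge\xi$, then $\tau=\gamma\kappa/(1+\gamma)\gtrsim t/\sqrt d$. If $d\gtrsim p/\log p$, the same bound follows from $\tau\gtrsim s$. Thus $\omega\lesssim\tau\sqrt d$, and $\sigma\ll\sigma_*\lesssim\tau d$.

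It remains to bound $\tau$ from above. Take the inner products of the equations (B.2) with $v_1$ and $v_2$, respectively, and add them. Since $|W_{12}|\le\kappa$ and $v_i^TV^Tz_i\le v_i^TGv_i+\|z_i\|^2/4$, we obtain
$$\tau\sum_{i=1}^2\sum_{k\in\mathcal N}\hat L_{ik}\le\tfrac14(\|z_1\|^2+\|z_2\|^2)\lesssim\omega^2 .$$
Some edge $(i,k)$ therefore has $\hat L_{ik}\le C\omega^2/(\tau d)$. On that edge, (A.1) gives
$$0<\hat S_{ik}=\theta-\tau+\hat L_{ik}-N_{ik}.$$
Consequently $\tau\lesssim\theta+s+t^2/(\tau d)$, so $\tau\lesssim\theta+s+t/\sqrt d$. The hypotheses of Theorem 3.2 now give $\tau\sqrt d\ll\sigma$, which completes (B.3).

**Step 2: the hub loadings.** By (B.1) and (B.3),
$$|\hat L_{12}|\le\tau+|N_{12}|\lesssim\tau .\tag{B.4}$$
Put $M_\pm=(\kappa\pm W_{12})I+G$, so that $M_\pm\succeq\lambda I+G$. Adding and subtracting the equations (B.2) yields
$$v_1+v_2=-y+f_+,\qquad v_1-v_2=f_-,\tag{B.5}$$
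where
$$y=2\tau M_+^{-1}V^Ta,\qquad f_\pm=M_\pm^{-1}V^T(z_1\pm z_2).$$

Let $\zeta$ be the smallest eigenvalue of $\lambda I+G$. The vectors $z_i$ are supported on $\mathcal O$, and $G\preceq M_\pm$. Therefore $\|f_\pm\|^2\lesssim\omega^2/\zeta$. In case (a), $\zeta\ge\lambda$, and hence
$$\|f_\pm\|^2\lesssim\tau .\tag{B.6}$$

In case (b), we claim that $\zeta\gtrsim\sigma$. For a unit vector $x$ supported on $\mathcal O$, (B.1) and $W\succeq0$ give
$$x^T\hat Lx\ge x^TL^*x-\kappa-\rho\sigma/m-2\|N\|_2 .$$
On the two-dimensional span of $u_{\mathcal O}$ and $u'$, we have $x^TL^*x\ge\sigma$. Both eigenvalues of the $2\times2$ matrix $G$ are thus at least $\sigma-\kappa-o(\sigma)$. Hence $\zeta\ge\sigma-\tau-o(\sigma)\gtrsim\sigma$, as claimed.

In both cases $\|f_-\|^2=o(\sigma)$. Together with (B.4), this gives
$$\|v_1\|^2+\|v_2\|^2=2\hat L_{12}+\|f_-\|^2=o(\sigma).\tag{B.7}$$

**Step 3: the low-rank estimate.** For a non-hub node $i$, insert (B.1) into $\sum_jW_{ij}\hat L_{ij}=0$ and use $(x-b)x\ge-b^2/4$. This gives
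$$\kappa\|v_i\|^2\le\tfrac14\|(L^*+N)e_i\|^2+\tau\|v_i\|\,\|v_1+v_2\| .$$
Since $\|L^*e_i\|^2\lesssim\sigma^2/d$ and $\tau\le\kappa$, (B.3) and (B.7) imply, uniformly in $i$,
$$\hat L_{ii}\lesssim\frac{\sigma^2}{d\tau}+\frac{\omega^2}\kappa+\|v_1+v_2\|^2=o(\sigma).$$
By (A.3) and (B.7), it follows that $\|\mathcal P_\Omega\hat L\|_2\le o(\sigma)+o(\sqrt\sigma)\|\hat L\|_2^{1/2}$.

Put $\Xi=\hat S-S^*+N$. Equation (A.1) says that $W=\hat L-(L^*+\Xi-\lambda I)$. The matrices $W$ and $\hat L$ are positive semidefinite with product zero, so
$$\hat L=(L^*+\Xi-\lambda I)_+ .\tag{B.8}$$
Projecting (A.1) onto $\Omega$ gives
$$\hat S-S^*=-\tau(I+A)+\mathcal P_\Omega(\hat L-L^*-N).$$
By (A.3) and (B.3), we therefore have $\|\Xi\|_2\le o(\sigma)+o(\sqrt\sigma)\|\hat L\|_2^{1/2}$. On the other hand, (B.8) gives $\|\hat L\|_2\le\rho\sigma+\|\Xi\|_2$. Combining the two bounds yields
$$\|\Xi\|_2=o(\sigma),\qquad \|\hat L\|_2\lesssim\sigma .\tag{B.9}$$

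Moreover, $\lambda\le\sigma+o(\sigma)$. In case (a) this is assumed. In case (b) it follows from (B.8) and Weyl's inequality, because $\hat L$ has rank two.

We have $\hat L\succeq L^*+\Xi-\lambda I$ and $a^TL^*a=2\sigma d$. Hence
$$\|V^Ta\|^2\ge d\{2\sigma-\lambda-o(\sigma)\}\ge d\sigma/2 .$$
Since $\|M_+\|_2\lesssim\sigma$, we conclude that
$$\|y\|^2\gtrsim\tau^2d/\sigma\gg\tau .\tag{B.10}$$

**Step 4: the contradiction.** We show that $\|f_\pm\|=o(\|y\|)$. In case (a), this follows from (B.6) and (B.10).

In case (b), let $\Pi$ project onto the orthogonal complement of $u$ and $u'$. By (B.8), each normalized column $x$ of $V$ is one of the two leading eigenvectors of $L^*+\Xi$. Its eigenvalue is at least $\sigma-o(\sigma)$. Since $\Pi L^*=0$, (B.9) gives $\|\Pi x\|=o(1)$.

Part 1 of Lemma A.2 and (A.1) give $\|(I-\Pi)z_i\|\lesssim s+o(\tau)=o(\omega)$. Also $\|z_i\|\lesssim\omega$, so $\|V^Tz_i\|=o(\omega\sqrt\sigma)$. Using $\zeta\gtrsim\sigma$ and (B.3), we get
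$$\|f_\pm\|=o(\omega/\sqrt\sigma)=o\big(\tau\sqrt{d/\sigma}\big)=o(\|y\|).$$

In both cases, (B.5) and (B.10) now give
$$4\hat L_{12}=\|v_1+v_2\|^2-\|v_1-v_2\|^2=(1+o(1))\|y\|^2\gg\tau .$$
This contradicts (B.4). It proves Theorem 3.2 and the first assertion of Theorem 3.1.

**Step 5: the error bound in Theorem 3.1.** Suppose now that
$$g_\gamma(\hat S-S^*,\hat L-L^*)\le3\lambda/\alpha<\theta/\gamma,$$
without assuming that $\hat S\in\Omega$. The signs of $\hat S$ on the support of $S^*$ are then correct, so Lemma A.3 applies. We still have $W_{11}=\kappa$ and $W_{1k}=\tau$ for $k\in\mathcal N$. The relations (B.3) also hold, since in case (a) they follow from the hypotheses alone.

For $j\in\mathcal O$, (A.1) gives $\hat L_{1j}-N_{1j}=\hat S_{1j}-Z_{1j}$, and (2.2) gives $\hat S_{1j}Z_{1j}\le0$. Hence $|W_{1j}|\le|\hat L_{1j}-N_{1j}|$. The first row of $WV=0$ therefore implies
$$\tau\|V^Ta\|\le\kappa\|v_1\|+\tau\|v_2\|+\|V\|_2\big(\|V\|_2\|v_1\|+\|N\|_2\big).$$

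The assumed error bound gives $\|V\|_2^2\lesssim\sigma$ and $\|V^Ta\|^2\ge d\sigma$. The diagonal of (A.1) gives $\|v_i\|^2\lesssim\tau$ for $i=1,2$. Consequently
$$\tau\sqrt d\lesssim\sqrt{\sigma\tau}+\omega .$$
Both terms on the right are $o(\tau\sqrt d)$, because $\sigma\ll\tau d$ and $\omega\lesssim\sqrt{\lambda\tau}\asymp\tau d^{1/4}$. This is a contradiction. ∎

## Appendix C: Proof of Theorem 3.3

All matrices in $\Omega$ and $T$ are taken to be symmetric. Implied constants depend only on $K,\psi_1,\psi_2,\alpha,\nu$, and not on the constant $C$ in (3.3).

For large $C$, (3.3) implies $n\ge p$. We work on the event of Lemma A.1 for the pairs $(e_i,e_j)$ and $(e_i,R^*e_j/\|R^*e_j\|)$. On this event $\Sigma_n\succ0$. The score $\nabla\mathcal L(R^*)$ equals $(ER^*+R^*E)/2$ or $E$, so its spectral norm is $O(t)$ and its entries are $O(s)$.

**Step 1: gain inequalities.** For $(S,M)\in\Omega\times T$, define
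$$\mathcal A(S,M)=\big(\mathcal P_\Omega H(S+M),\,\mathcal P_TH(S+M)\big).$$
Define $\mathcal B$ in the same way, using $\Omega^\perp$ and $T^\perp$. Put $\chi=\max\{\xi/\gamma,2\mu\gamma\}$, so that $\beta\chi\le\nu\alpha/(2-\nu)$ by (3.2).

We have $\|H(M)\|_\infty\le\beta\xi\|M\|_2$ and $\|H(S)\|_2\le\beta\mu\|S\|_\infty$. The triangle inequality gives
$$g_\gamma(\mathcal A(S,M))\ge(\alpha-\beta\chi)g_\gamma(S,M),\qquad g_\gamma(\mathcal B(S,M))\le(\delta+\beta\chi)g_\gamma(S,M).$$
By (3.1),
$$\alpha-\beta\chi\ge\frac{2\alpha(1-\nu)}{2-\nu},\qquad \delta+\beta\chi\le\frac{2\alpha(1-\nu)^2}{2-\nu}.$$
Thus $\mathcal A$ is invertible on $\Omega\times T$, and
$$g_\gamma(S,M)\le\frac3{2\alpha}g_\gamma(\mathcal A(S,M)),\qquad g_\gamma(\mathcal B(S,M))\le(1-\nu)g_\gamma(\mathcal A(S,M)).\tag{C.1}$$

**Step 2: a chart.** Use blocks in an orthonormal basis $(U,U_\perp)$, and put $\Lambda=U^TL^*U$. On the ball $g_\gamma(S,M)\le3\lambda/\alpha$, define
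$$F=-M_{21}(\Lambda-M_{11})^{-1},\qquad \hat S=S^*+S,\qquad \hat L=\binom IF(\Lambda-M_{11})\binom IF^T .$$
For large $C$, $\Lambda-M_{11}\succeq\sigma I/2$, so $\hat L\succeq0$ has rank $r$. Moreover, $\hat L=L^*-M+Q$, where the only nonzero block of $Q$ is $Q_{22}=M_{21}(\Lambda-M_{11})^{-1}M_{12}$. By (3.3),
$$\|F\|_2\lesssim\lambda/\sigma\le\gamma/C,\qquad \|Q\|_2\lesssim\lambda^2/\sigma\le\gamma\lambda/C .$$

The error $\Delta=\hat R-R^*=S+M-Q$ has spectral norm $O(\lambda)$, since $\mu\gamma\le1/6$. Hence $\hat R\succ0$ for large $C$. Write
$$Z=\nabla\mathcal L(\hat R)=H(S+M)+\Psi .$$
Here $\Psi$ is the sum of the score, $-H(Q)$, and a remainder. For the two losses the remainder is, respectively,
$$\tfrac12(E\Delta+\Delta E),\qquad -\Sigma\Delta\Sigma\Delta\hat R^{-1}.$$
Its spectral norm is $O(\lambda^2)$, and $\lambda^2\le\gamma\lambda/C$.

With $W=\lambda I-Z$, define the element of $T$
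$$\Upsilon=\begin{pmatrix}F^TW_{22}F&-F^TW_{22}\\-W_{22}F&0\end{pmatrix}.$$
We have $\|W_{22}\|_2\lesssim\lambda$. Put $\epsilon=\nu/4$. For large $C$, the preceding bounds give, throughout the ball,
$$\|\Psi\|_\infty\le\epsilon\gamma\lambda,\qquad \|\Psi\|_2\le\epsilon\lambda,\qquad \|\Upsilon\|_2\le\epsilon\lambda .\tag{C.2}$$

**Step 3: existence.** Associate with $(S,M)$ the set of points
$$\mathcal A^{-1}\big(-\tau\Gamma-\mathcal P_\Omega\Psi,\ \lambda UU^T-\Upsilon-\mathcal P_T\Psi\big),\qquad \Gamma\in\Omega\cap\partial\|\hat S\|_1 .$$
By (C.2), the argument of $\mathcal A^{-1}$ has $g_\gamma$ norm at most $(1+3\epsilon)\lambda$. By (C.1), this correspondence maps the ball into itself. It has a closed graph and nonempty compact convex values, so Kakutani's theorem gives a fixed point.

At the fixed point, $\mathcal P_\Omega Z=-\tau\Gamma$ and $\mathcal P_TW=\Upsilon$. Also, (C.1) and (C.2) give
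$$g_\gamma(\mathcal P_{\Omega^\perp}Z,\mathcal P_{T^\perp}Z)\le\{(1-\nu)(1+3\epsilon)+\epsilon\}\lambda=(1-\tfrac34\nu^2)\lambda<\lambda .$$
Thus $|Z_{ij}|<\tau$ off the support of $S^*$, and $W_{22}\succ0$. Furthermore,
$$W=(-F,\ I)^TW_{22}(-F,\ I).$$
This matrix is positive semidefinite, and its kernel is the range of $\hat L$. Conditions (2.2) hold, so $(\hat S,\hat L)$ is a minimizer. The error bounds follow from the radius of the ball and the bound on $Q$.

**Step 4: uniqueness.** Any other minimizer $(S',L')$ has the same $\hat R$ and $Z$. By (2.2), $S'\in\Omega$ and the range of $L'$ lies in that of $\hat L$. The matrix $D=S'-\hat S=L'-\hat L$ therefore belongs to $\Omega$ and satisfies $D_{22}=FD_{11}F^T$. It follows that
$$\|D\|_\infty\le(2\xi+\|F\|_2^2)\|D\|_2\le\mu(2\xi+\|F\|_2^2)\|D\|_\infty .$$
For large $C$ we have $\|F\|_2\le\gamma$, so the last coefficient is at most $1/9+1/36$. Hence $D=0$. The assertion about signs follows from the entrywise error bound. ∎

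## Appendix D: Proof of Proposition 3.1

Work on $\mathcal E$, and put $N_1=R^*-\Sigma_n^{-1}$. By (A.2), $\|N_1\|_\infty\lesssim s$ and $\|N_1\|_2\lesssim t$. Since $\|L^*\|_\infty=2\sigma/d$, we have $\|\Sigma_n^{-1}-S^*\|_\infty=o(\theta)$. Thus $\tilde S=\mathcal P_\Omega\Sigma_n^{-1}$, and its signs are correct.

Next,
$$\tilde S-\Sigma_n^{-1}=L^*-\operatorname{diag}(L^*)+\mathcal P_{\Omega^\perp}N_1 .$$
By (A.3), this matrix is within $O(\sigma/d+t)=o(\sigma)$ of $L^*$ in spectral norm. Weyl's inequality shows that $\tilde L\succeq0$ has rank two. Finally, $\|\tilde S-\tilde L-I\|_2\to0$, so the pair is feasible. ∎

## References

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012a). Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):1935–1967.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012b). Rejoinder: latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):2005–2013.

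Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics and Probability Letters*, 78:880–884.

Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. *arXiv:2610.27010*.

Ren, Z. and Zhou, H. H. (2012). Discussion: latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):1989–1996.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ₁-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202.

Wainwright, M. J. (2012). Discussion: latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):1978–1983.

Wu, C., Zhao, H., Fang, H., and Deng, M. (2017). Graphical model selection with latent variables. *Electronic Journal of Statistics*, 11:3485–3521.

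Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika*, 101(1):103–120.
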